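\documentclass[twocolumn,twoside,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}

\newcommand{\mc}{\mathcal}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ac}{\mathrm{ac}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\pv}{\mathrm{pv}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}

\title{\LARGE\bf A short proof of small-signal stability for universal
dual-port grid-forming control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the stability theorem of
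Suboti\'c and Gro\ss{} for linearized hybrid ac/dc power systems under
universal dual-port grid-forming (GFM) control. The theorem applies to a
connected network with i) equal proportional gains within each dc
subnetwork, ii) a local bound on each derivative gain, iii) at least one
source that responds to frequency or dc voltage, and iv) a restriction on
the placement of undamped machines. The original proof combines a LaSalle
function, a Schur complement, Gershgorin's theorem, and an invariant set
analysis from an earlier paper. We replace all of these by one power
balance for an eigenvector and one completed square per dc line. The
argument needs a weaker form of iv) and, under i)--iii), also yields a
necessary and sufficient condition for asymptotic stability.
\end{abstract}

\section{Introduction}
As power converters take over the tasks of synchronous machines, ac grids
become coupled to dc links, solar plants, wind turbines, and storage. A
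stability certificate for such a system has to account for both terminals
of each converter. It also has to admit devices with no damping of their
own, such as idealized synchronous condensers and renewables at their
maximum power point.

Dual-port GFM control derives the ac frequency of a converter from its dc
voltage. Controls that couple these two signals in hybrid networks were
studied in~\cite{WL}, and a version with active power droop was analyzed
in~\cite{SG21}. For the proportional-derivative (PD) version, results are
available for a single converter~\cite{GSP} and for high-voltage dc
transmission~\cite{SG23}. Suboti\'c and Gro\ss{}~\cite[Thm.~1]{SG} treat
general networks of machines, converters, and dc buses. They establish
asymptotic stability of the linearized model under conditions on the
gains, the reserves, and the ac topology.

Their proof has several layers. A LaSalle function is differentiated in
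block matrix form. Its derivative is bounded by means of a Schur
complement, Gershgorin's theorem, and an auxiliary lemma. The largest
invariant set is then identified by adapting the proof
of~\cite[Prop.~2]{SG21}, and the conclusion follows the proof
of~\cite[Thm.~1]{SG21}. We know of no other proof at this level of
generality. The closest later result is the frequency domain criterion of
Saba and Gro\ss{}~\cite{SaG}, which covers more general controls and needs
no condition on the ac topology. However, it requires every bus to be
strictly dissipative at nonzero frequencies, which fails for the undamped
machines of~\cite{SG}. It also identifies dc buses with converters and
uses a different gain condition. Hence it does not contain the theorem.

The contribution of this note is a direct proof of the full theorem. We
multiply the node equations of an eigenvector by the conjugate frequencies
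and add them. For an eigenvalue in the closed right half-plane, this shows
that a sum of squares vanishes. The resulting zeros then spread through
the graph. The only outside fact we use is that a linear system is
asymptotically stable if and only if its eigenvalues have negative real
part.

The individual tools are not new. The summation is Tellegen's
argument~\cite{Tel}, and eigenvector tests are classical for damped
mechanical systems (see, e.g.,~\cite{BB}). Saba and Gro\ss{}~\cite{SaG}
split the same kind of quadratic form into device, dc, and ac parts. Our
scaling of the dc voltages corresponds to the weights in the LaSalle
function of~\cite{SG}. Propagating zeros along edges is known as zero
forcing and was applied to networks with undamped nodes by Koerts
\emph{et al.}~\cite{KBSD}. What we add is a line-by-line estimate that
produces the gain bound of~\cite{SG} directly, together with the
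observation that on an eigenvector the invariant set analysis reduces to
one scalar equation per undamped machine.

\subsubsection*{Notation}
We write $\bar a$ for the complex conjugate of $a$ and $x^*$ for the
conjugate transpose of $x$. Edges are unordered pairs $\{l,k\}$. All
signals are deviations from the operating point.

\section{Power system modeling}\label{sec:model}
We use the linearized model of~\cite{SG} with zero load disturbance,
written node by node. Appendix~\ref{app:model} relates it to the block
matrix form used there.

\subsection{Network model}
The network is a finite connected graph. Its node set $\mc N$ is
partitioned into machines $\mc N_\ac$, converters $\mc N_\cc$, and dc
buses $\mc N_\dc$. The ac lines $\mc E_\ac$ join nodes of
$\mc N_\ac\cup\mc N_\cc$ and have susceptances $b_{lk}>0$. The dc lines
$\mc E_\dc$ join nodes of $\mc N_\dc\cup\mc N_\cc$ and have conductances
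$g_{lk}>0$. The connected components of these two graphs are the ac and dc
\emph{subnetworks}.

Let $B$ be the oriented incidence matrix of the ac lines, with one row for
each node of $\mc N$ (the rows of dc buses are zero). Let
$W=\diag\{b_{lk}\}$ and $L=BWB^\T$. Machines and converters have phase
angles $\theta_l$ and frequencies $\omega_l=\dot\theta_l$, which we set to
zero at dc buses. Converters and dc buses have dc voltages $v_l$. The
angle differences $\eta=B^\T\theta$ and the ac and dc power injections $p$
and $q$ satisfy
\begin{equation}\label{eq:net}
\dot\eta=B^\T\omega,\quad p=BW\eta,\quad
q_l=\!\!\sum_{k:\{l,k\}\in\mc E_\dc}\!\!\! g_{lk}(v_l-v_k).
\end{equation}

\subsection{Power conversion and power sources}
With inertias $M_l>0$ and scaled capacitances $c_l>0$, the nodes obey
\begin{subequations}\label{eq:dev}
\begin{align}
M_l\dot\omega_l&=-k_{\w,l}\omega_l+P_l-p_l, && l\in\mc N_\ac,\\
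c_l\dot v_l&=-k_{\pv,l}v_l+P_l-q_l, && l\in\mc N_\dc,\\
c_l\dot v_l&=-p_l-q_l, && l\in\mc N_\cc,\label{eq:vsc}\\
T_l\dot P_l&=-P_l-k_{\g,l}\omega_l, && l\in\mc N_\ac,\\
T_l\dot P_l&=-P_l-k_{\g,l}v_l, && l\in\mc N_\dc.
\end{align}
\end{subequations}
Here $k_{\w,l}\ge0$ and $k_{\pv,l}\ge0$ are the sensitivities of wind and
solar generation. The variable $P_l$ is the output of a controlled source
with gain $k_{\g,l}\ge0$ and time constant $T_l\ge0$. If $T_l=0$, then
$P_l$ is not a state, and a node without such a source has
$T_l=k_{\g,l}=0$.

We call a machine or dc bus \emph{responsive} if one of its coefficients
$k_{\g,l}$, $k_{\w,l}$, $k_{\pv,l}$ is positive. The machines that are not
responsive are called \emph{undamped} and form the set $\mc N_\oo$.

\section{Universal dual-port GFM control}
Every converter applies the PD law
\begin{equation}\label{eq:pd}
\omega_l=k_{p,l}\dot v_l+k_{\omega,l}v_l,\qquad l\in\mc N_\cc,
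\end{equation}
with gains $k_{p,l}>0$ and $k_{\omega,l}>0$. After \eqref{eq:vsc} is
substituted into \eqref{eq:pd}, the equations
\eqref{eq:net}--\eqref{eq:pd} form a linear time-invariant system. Its
state consists of $\eta\in\range B^\T$, the machine frequencies, the dc
voltages, and the $P_l$ with $T_l>0$.

\section{End-to-end stability analysis}\label{sec:analysis}

\subsection{Stability conditions on the control gains}
The two gain conditions are those of~\cite[Cond.~1, Cond.~2]{SG}.

\begin{condition}\label{c:droop}\textbf{(Common proportional gain)}
All converters in the $i$th dc subnetwork have the same gain
$k_{\omega,l}=k_\omega^i$.
\end{condition}

\begin{condition}\label{c:gain}\textbf{(Bounded derivative gain)}
Every converter $l$ satisfies
$k_{p,l}\sum_{k:\{l,k\}\in\mc E_\dc}g_{lk}<2k_{\omega,l}c_l$.
\end{condition}

\subsection{Stability conditions on the network}
The next condition is~\cite[Cond.~3]{SG}.

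\begin{condition}\label{c:resp}\textbf{(Reserves)}
At least one node is responsive.
\end{condition}

The topological hypothesis of~\cite[Cond.~4, Cond.~5]{SG} offers two
choices of node sets within each ac subnetwork:
\begin{itemize}
\item[i)] $\mc N_1$ contains the responsive machines and the converters
whose dc subnetwork has a responsive node, $\mc N_2$ contains all other
nodes, and $\mc N_3$ contains the undamped machines;
\item[ii)] $\mc N_1$ contains the converters, and $\mc N_2=\mc N_3$
contains the machines.
\end{itemize}
For one of these choices, each $k\in\mc N_3$ must have an ac neighbor in
$\mc N_1$ whose only ac neighbor in $\mc N_2$ is $k$. In both cases, the
undamped machines of the subnetwork lie in $\mc N_3\subseteq\mc N_2$ and
outside $\mc N_1$. The hypothesis therefore implies the following
condition, which is all that we need.

\begin{condition}\label{c:top}\textbf{(Placement of undamped machines)}
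Every $k\in\mc N_\oo$ has an ac neighbor $l\notin\mc N_\oo$ whose only ac
neighbor in $\mc N_\oo$ is $k$.
\end{condition}

\subsection{Overall model and its modes}
Under Cond.~\ref{c:droop}, all nodes can be described by one equation. At
a machine, let
\[
u_l=\omega_l,\qquad (m_l,d_l,h_l)=(M_l,k_{\w,l},k_{\g,l}).
\]
In the $i$th dc subnetwork, let $\gamma_{lk}=g_{lk}/k_\omega^i$ and
\[
u_l=k_\omega^i v_l,\qquad
(m_l,d_l,h_l)=(c_l,k_{\pv,l},k_{\g,l})/k_\omega^i ,
\]
where $k_\omega^i=1$ if the subnetwork has no converter, and
$d_l=h_l=T_l=0$ at converters. Finally, let
$\tau_l=k_{p,l}/k_{\omega,l}$ at converters and $\tau_l=0$ elsewhere. The
system becomes
\begin{subequations}\label{eq:sys}
\begin{align}
\dot\eta&=B^\T(u+z),\qquad z_l=\tau_l\dot u_l,\\
m_l\dot u_l&=-d_lu_l+P_l-p_l-q_l,\\
T_l\dot P_l&=-P_l-h_lu_l,
\end{align}
\end{subequations}
with $q_l=\sum_k\gamma_{lk}(u_l-u_k)$, summed over the dc neighbors of
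$l$. Condition~\ref{c:gain} now reads
\begin{equation}\label{eq:eps}
\varepsilon_l:=\frac{m_l}{\tau_l}-\frac12\sum\nolimits_k\gamma_{lk}>0,
\qquad l\in\mc N_\cc .
\end{equation}

A \emph{mode} is a complex solution of \eqref{eq:sys} of the form
$e^{st}(\eta,u,P)$, where $\eta=B^\T\theta$ for some complex $\theta$. The
system is asymptotically stable if and only if every mode with $\re s\ge0$
is zero. For such a mode, $P_l=-h_lu_l/(1+sT_l)$, and so
\begin{subequations}\label{eq:mode}
\begin{gather}
s\eta=B^\T(u+z),\qquad z_l=s\tau_lu_l,\label{eq:mode.a}\\
Y_lu_l+p_l+q_l=0,\qquad Y_l:=m_ls+d_l+\frac{h_l}{1+sT_l}.\label{eq:mode.b}
\end{gather}
\end{subequations}
Because $\re(1+sT_l)\ge1$, we have $\re Y_l\ge0$ at every node and
$\re Y_l>0$ at every responsive node.

\subsection{Small-signal stability}
The first step is a power balance.

\begin{proposition}\label{p:balance}\textbf{(Power balance of a mode)}
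Under Cond.~\ref{c:droop}--\ref{c:gain}, every mode with $\re s\ge0$
satisfies
\begin{multline}\label{eq:key}
\sum_{l\in\mc N}\re(Y_l)|u_l|^2+\sum_{l\in\mc N_\cc}\varepsilon_l|z_l|^2\\
+\sum_{\{l,k\}\in\mc E_\dc}\gamma_{lk}
\big|u_l-u_k+\tfrac12(z_l-z_k)\big|^2\le0 .
\end{multline}
Hence $z=0$, $u$ vanishes at responsive nodes, and $u$ has equal values at
the two ends of every dc line, so that $q=0$.
\end{proposition}

The second step uses the network conditions.

\begin{proposition}\label{p:zero}\textbf{(Propagation of zeros)}
Under Cond.~\ref{c:droop}--\ref{c:top}, every mode with $\re s\ge0$ is
zero.
\end{proposition}

Both proofs are given in full in App.~\ref{app:proofs}.
Proposition~\ref{p:zero} excludes all eigenvalues in the closed right
half-plane and thus proves the main result.

\begin{theorem}\label{t:main}\textbf{(Stability of the hybrid ac/dc
system)} Under Cond.~\ref{c:droop}--\ref{c:top}, the origin of
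\eqref{eq:net}--\eqref{eq:pd} is asymptotically stable. In particular,
this holds under the hypotheses of~\cite[Thm.~1]{SG}.
\end{theorem}

The same two steps show what can happen without Cond.~\ref{c:top}.

\begin{corollary}\label{cor:exact}\textbf{(Exact condition)}
Under Cond.~\ref{c:droop}--\ref{c:resp}, the system
\eqref{eq:net}--\eqref{eq:pd} fails to be asymptotically stable if and
only if there are $\lambda>0$ and a vector $u\ne0$, vanishing outside
$\mc N_\oo$, such that
\begin{equation}\label{eq:exact}
(Lu)_l=\begin{cases}\lambda M_lu_l,& l\in\mc N_\oo,\\
0,& l\notin\mc N_\oo.\end{cases}
\end{equation}
\end{corollary}

A proof is given in App.~\ref{app:proofs}. The corollary is a hybrid ac/dc
counterpart of the eigenspace test for mass-spring-damper networks
in~\cite{KBSD}.

\section{Interpretation of the stability conditions}

\subsection{Conditions on the control gains}\label{sec:gains}
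Condition~\ref{c:droop} keeps the dc coupling symmetric after scaling.
Condition~\ref{c:gain} compares two effects of the derivative term $z_l$.
In the power balance, this term contributes the damping
$(m_l/\tau_l)|z_l|^2$ at its own converter. It costs at most
$\frac12\gamma_{lk}|z_l|^2$ on each incident dc line. The net coefficient
is $\varepsilon_l$.

This accounting replaces the Schur complement and Gershgorin steps
of~\cite{SG}. It also avoids a gap in the auxiliary lemma used there. With
$e_l=k_{p,l}/c_l$, Lemma~1 of the arXiv text asserts that
Cond.~\ref{c:gain} implies
\[
\sum\nolimits_k g_{lk}e_l
+\sum\nolimits_{k\in\mc N_\cc}g_{lk}\sqrt{e_le_k}<4k_\omega^i ,
\]
where the sums run over dc neighbors of the converter $l$. Consider a dc
path of three converters with unit conductances, $k_\omega^i=1$, and
$e=(1.6,\,0.9,\,1.6)$. Condition~\ref{c:gain} holds, but the left side
equals $4.2$ at the middle converter. Theorem~\ref{t:main} shows that the
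stability result is unaffected.

\subsection{Conditions on the ac topology}
By Cor.~\ref{cor:exact}, under Cond.~\ref{c:droop}--\ref{c:resp} the only
obstacle to asymptotic stability is an oscillation of undamped machines
whose power flows cancel at all other nodes. Condition~\ref{c:top} rules
out this cancellation for all line parameters.

\begin{example}\textbf{(Two three-node networks)}
Consider an ac path formed by a condenser, a converter, and a responsive
generator, in this order. Suppose that the dc subnetwork of the converter
has no responsive node. Then Cond.~\ref{c:top} holds, although both
choices i) and ii) in Sec.~\ref{sec:analysis} fail. Next, attach two
condensers of inertia $M$ to one responsive generator by lines of
susceptance $b$. Assigning $u_l=\pm1$ to the condensers solves
\eqref{eq:exact} with $\lambda=b/M$. This is the persistent oscillation
of~\cite[Ex.~1]{SG21}.
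\end{example}

\section{Conclusion and outlook}
We proved the stability theorem of~\cite{SG} from a single inequality for
the modes of the linearized system. The gain conditions make every term of
this inequality nonnegative, and the network conditions extend the
resulting zeros to all nodes. The argument relies on linearity and on
lossless, quasi-steady-state ac lines. It gives no region of attraction
for a nonlinear model and does not address current limits. Energy
functions such as that of~\cite{SG} remain a natural starting point for
those questions.

\appendix

\subsection{Relation to the original formulation}\label{app:model}
In the notation of~\cite{SG}, $M_l=J_l\omega_l^\star$,
$c_l=C_lv_l^\star$, and $\sum_kg_{lk}=1/r^\dc_{\mathrm{eq},l}$. Our vector
$P$ contains both $P_{\mathrm r,\delta}$ and $P_{\mathrm{zs},\delta}$. For
a wind turbine, $P_l$ is the contribution of the pitch control. Three
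points of interpretation deserve mention.

\emph{State space.} The constraint $\eta\in\range B^\T$ is part of the
definition $\eta=B^\T\theta$ in~\cite{SG}. It cannot be dropped if the ac
graph has a cycle, since every $\eta\in\ker BW$ would then give an
equilibrium.

\emph{Degrees.} We read the degree-one requirement
of~\cite[Cond.~4]{SG} in the bipartite graph between $\mc N_1$ and
$\mc N_2$. Reading it in the whole graph gives a stronger hypothesis,
which is therefore also covered.

\emph{A sign.} By \eqref{eq:vsc} and \eqref{eq:pd}, the derivative term at
a converter is $z_l=-(\tau_l/m_l)(p_l+q_l)$. The block matrix displayed in
the arXiv text of~\cite{SG} has $p_l-q_l$ instead, which appears to be a
misprint. The proof below covers that matrix as well. With the displayed
sign, a mode satisfies $Y_lu_l=(m_l/\tau_l)z_l-2q_l$ at converters. The
extra term turns $\sum_l\overline{(u_l+z_l)}q_l$ into
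$\sum_l\overline{(u_l-z_l)}q_l$, so \eqref{eq:key} holds with $-z$ in
place of $z$. Again $z=0$ and $q=0$. Thus $su_l=0$ at converters,
\eqref{eq:mode} holds, and the rest of the proof is unchanged.

\subsection{Proofs}\label{app:proofs}

\textit{Proof of Prop.~\ref{p:balance}:}
Multiply $Y_lu_l+p_l+q_l=0$ by $\overline{u_l+z_l}$, sum over
$l\in\mc N$, and take real parts. The following three contributions add up
to zero.

\emph{Devices.} At a converter, $Y_lu_l=m_lsu_l=(m_l/\tau_l)z_l$, and
elsewhere $z_l=0$. The terms $Y_lu_l$ therefore contribute
\[
\sum_{l\in\mc N}\re(Y_l)|u_l|^2
+\sum_{l\in\mc N_\cc}\frac{m_l}{\tau_l}|z_l|^2 .
\]

\emph{AC lines.} By \eqref{eq:mode.a}, the terms $p_l$ contribute
\[
\re\big((u+z)^*BW\eta\big)=\re(s)\,\eta^*W\eta\ge0 .
\]

\emph{DC lines.} Group the terms $q_l$ by lines. With $\Delta u=u_l-u_k$
and $\Delta z=z_l-z_k$, the line $\{l,k\}$ contributes $\gamma_{lk}$ times
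\begin{align*}
\re\big(\overline{(\Delta u+\Delta z)}\,\Delta u\big)
&=|\Delta u+\tfrac12\Delta z|^2-\tfrac14|\Delta z|^2\\
&\ge|\Delta u+\tfrac12\Delta z|^2-\tfrac12|z_l|^2-\tfrac12|z_k|^2 .
\end{align*}

Adding the three contributions and using the definition of
$\varepsilon_l$ gives \eqref{eq:key}. Every term in \eqref{eq:key} is
nonnegative, so every term vanishes. The first sum gives $u_l=0$ at
responsive nodes, the second gives $z=0$, and the third then gives
$u_l=u_k$ on dc lines. \hfill\IEEEQED

\medskip
\textit{Proof of Prop.~\ref{p:zero}:}
By Prop.~\ref{p:balance} and \eqref{eq:mode}, we have $s\eta=B^\T u$ and
$p_l=-Y_lu_l$.

\emph{Step 1: $B^\T u=0$.} This is immediate if $s=0$. If $s\neq0$, then
$z=0$ gives $u_l=0$ at converters, so $u$ vanishes at all converters and
responsive machines. Let $k\in\mc N_\oo$ and choose $l$ as in
Cond.~\ref{c:top}. Then $u$ vanishes at $l$ and at every ac neighbor of
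$l$ other than $k$. Thus $p_l=0$ and
\[
0=sp_l=(BWB^\T u)_l=-b_{lk}u_k .
\]
So $u$ vanishes at all machines and converters, and $B^\T u=0$.

\emph{Step 2: the mode is zero.} Now $u$ has equal values at the two ends
of every line, ac or dc. The network is connected and has a responsive
node, at which $u$ vanishes. Hence $u=0$, and so $P=0$ and $p=0$. Finally,
$\eta^*W\eta=\theta^*p=0$ gives $\eta=0$. \hfill\IEEEQED

\medskip
\textit{Proof of Cor.~\ref{cor:exact}:}
Take a nonzero mode with $\re s\ge0$. Step~2 above does not use
Cond.~\ref{c:top}, so $B^\T u\ne0$. Therefore $s\ne0$ and the network has
an ac line. By connectivity, every dc subnetwork then contains a
converter. Proposition~\ref{p:balance} now shows that $u$ vanishes outside
$\mc N_\oo$. On $\mc N_\oo$ we have $Y_l=M_ls$, so $Lu=sp$ is
\eqref{eq:exact} with $\lambda=-s^2$. Moreover,
$\lambda\sum_{l\in\mc N_\oo}M_l|u_l|^2=u^*Lu>0$, so $\lambda>0$.

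Conversely, let $(\lambda,u)$ be as in the corollary, and let $s$ be a
square root of $-\lambda$. Put $\eta=B^\T u/s$ and $P=0$. Then $z=q=0$ and
$p_l=-m_lsu_l$ for all $l$. This is a nonzero mode of \eqref{eq:sys} with
$\re s=0$. \hfill\IEEEQED

\end{document}
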